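# THE LAST-ITERATE RATE OF VARIABLE SMOOTHING FOR SEMIALGEBRAIC DC COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yazawa, Kume and Yamada showed that their variable smoothing algorithm for difference-of-convex (DC) composite problems drives the gradient of the smoothed cost to zero along a subsequence. We study the whole gradient sequence for smoothing parameters $\mu_k\propto k^{-1/\alpha}$ with rational $\alpha\ge1$. Under their assumptions, if the data are semialgebraic and the iterates are bounded, the $k$-th gradient is $o(k^{1/\alpha-1/2})$. Our main result is a family of matching examples, valid whenever the backtracking parameters satisfy $2\rho(1-c)>1$, as theirs do. For $\alpha<2$ the gradients need not tend to zero, and for $\alpha\ge2$ the exponent cannot be improved. In particular, the recommended value $\alpha=3$ has last-iterate exponent exactly $1/6$. Without semialgebraicity, none of their schedules forces the gradients to zero.

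## I. INTRODUCTION

This paper concerns the following problem, taken from Yazawa, Kume and Yamada [1].

**Problem I.1** (DC composite problem). Minimize
$$F:=h+(f-g)\circ\mathfrak S$$
over $\mathbb R^d$, where

- (a) $h:\mathbb R^d\to\mathbb R$ and $\mathfrak S:\mathbb R^d\to\mathbb R^n$ have Lipschitz continuous derivatives;
- (b) $f,g:\mathbb R^n\to\mathbb R$ are Lipschitz continuous and $\eta$-weakly convex, and are accessed through their proximity operators;
- (c) $\inf F>-\infty$.

The algorithm of [1] replaces $f$ and $g$ by their Moreau envelopes. With $F^{\langle\mu\rangle}:=h+({}^\mu f-{}^\mu g)\circ\mathfrak S$ and $F_k:=F^{\langle\mu_k\rangle}$, it iterates
$$x_{k+1}=x_k-\gamma_k\nabla F_k(x_k).\tag{1}$$
Given $\gamma_{\rm init}>0$ and $\rho,c\in(0,1)$, the stepsize $\gamma_k$ is the first $\gamma$ in the list $\gamma_{\rm init},\rho\gamma_{\rm init},\rho^2\gamma_{\rm init},\dots$ such that
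$$F_k(x_k-\gamma\nabla F_k(x_k))\le F_k(x_k)-c\gamma\|\nabla F_k(x_k)\|^2.\tag{2}$$
The parameters $\mu_k\le(2\eta)^{-1}$ decrease to zero and are not summable. The standard choice is
$$\mu_k=\mu_1k^{-1/\alpha},\qquad \alpha\ge1.\tag{3}$$
Under a descent assumption (Assumption II.2 below), the guarantees of [1] are
$$\min_{\underline k\le k\le\bar k}\|\nabla F_k(x_k)\|^2\le\frac{C}{\sum_{k=\underline k}^{\bar k}\mu_k},\qquad \liminf_{k\to\infty}\|\nabla F_k(x_k)\|=0.\tag{4}$$

Neither statement controls the point returned when a fixed iteration budget runs out. We therefore ask whether $\liminf$ can be replaced by $\lim$ in (4), and at what rate.

For general data it cannot, whatever the schedule (Proposition IV.10). However, the losses listed in [1] and its phase retrieval model are semialgebraic, and on this class the answer depends on $\alpha$. For rational $\alpha$ and bounded iterates, we prove that
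$$\|\nabla F_k(x_k)\|=o\big(k^{1/\alpha-1/2}\big)$$
(Theorem III.3). We then construct semialgebraic instances in three variables, with convex $f,g$ and linear $\mathfrak S$, which show that this exponent is optimal for $\alpha\ge2$ and that the gradients need not vanish for $\alpha<2$ (Theorem IV.8). The construction requires
$$2\rho(1-c)>1,\tag{5}$$
which holds for the values $(\rho,c)=(0.8,10^{-4})$ used in [1]. Table I gives some consequences.

**TABLE I.** Bounded runs on semialgebraic instances. The negative statements assume (5).

| $\alpha$ | Smallest gradient so far, by (4) | Last gradient, this paper |
|---|---|---|
| rational, in $[1,2)$ | tends to $0$ | need not tend to $0$ |
| $2$ | $O(k^{-1/4})$ | $o(1)$, with no common power rate |
| $3$ | $O(k^{-1/3})$ | $o(k^{-1/6})$, optimal exponent |
| $4$ | $O(k^{-3/8})$ | $o(k^{-1/4})$, optimal exponent |

**Related works.** Bounds on the smallest gradient were obtained for $g\equiv0$ by Böhm and Wright [3] and by Kume and Yamada [4]. The extended version [2] of [1] proves the bound in (4) for more general initial trial stepsizes. Convergence of the points $x_k$ is a different question. It has been studied for related methods with convex or weakly convex outer functions by Tao [5], [6] and by Xu, Li and Pong [7]. We know of no earlier sharp last-iterate gradient bound for (1).

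Several tools below are borrowed. Lemma III.2 uses the curve of minimal gradients, as in [8], [9]. The normalization of function values in Theorem III.3 is modeled on the control functions of [10]. Lemma IV.2 is the method of characteristics for the Hamilton–Jacobi equation [11]. Lemma IV.5 exploits the classical zigzagging of steepest descent [12].

**Notation.** We write $s_+:=\max\{s,0\}$. For a function of a point and a smoothing parameter $t$, the symbols $\nabla,\nabla^2$ denote derivatives in the point, and $\mathrm D,\mathrm D^2$ denote derivatives in all variables. The letter $C$ denotes positive constants that may change from line to line.

## II. PRELIMINARY

The Moreau envelope of $\psi$ is ${}^t\psi(z):=\min_{z'}\{\psi(z')+\|z'-z\|^2/(2t)\}$, and the minimizer is $\operatorname{prox}_{t\psi}(z)$.

**Fact II.1** (Moreau envelope; see [1], [3]). Let $\psi$ be $L_\psi$-Lipschitz and $\eta$-weakly convex. For $0<t\le(2\eta)^{-1}$, the envelope is $C^1$ in $(z,t)$, and $\nabla{}^t\psi$ is $t^{-1}$-Lipschitz. Moreover,
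$$\|\nabla{}^t\psi\|\le L_\psi,\qquad \partial_t{}^t\psi=-\tfrac12\|\nabla{}^t\psi\|^2.$$

For $s\le t$ and $v=\nabla{}^t\psi(z)$, the optimality condition of the proximity operator gives $v=\nabla{}^s\psi(z-(t-s)v)$. Hence $V(x,t):=F^{\langle t\rangle}(x)$ satisfies, for $x$ in a bounded set,
$$|V|+\|\nabla V\|+|\partial_tV|\le C,\qquad \|\nabla V(x,t)-\nabla V(x,s)\|\le C\,\frac{t-s}{s}.\tag{6}$$

**Assumption II.2** (Descent assumption [1]). There are $\varpi_1,\varpi_2>0$ such that, for all $x,x'$ and $0<t\le(2\eta)^{-1}$,
$$V(x',t)\le V(x,t)+\langle\nabla V(x,t),x'-x\rangle+\tfrac12(\varpi_1+\varpi_2/t)\|x'-x\|^2.$$

This holds whenever $\mathfrak S$ is Lipschitz [1]. It implies $\gamma_k\ge\mu_k/C$.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. An instance is semialgebraic if $h,f,g,\mathfrak S$ are.

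**Fact II.3** (Semialgebraic geometry [13], [14]).

- (a) Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections.
- (b) A bounded semialgebraic function of $t>0$ is $C^1$ for small $t$, with derivative $O(t^{\sigma-1})$ for some $\sigma>0$.
- (c) Let $I(t)$ be a semialgebraic family of compact intervals, and consider finitely many semialgebraic functions of $(t,v)$, $v\in I(t)$. For small $t$ there are semialgebraic points $v_1(t)\le\dots\le v_J(t)$ of $I(t)$, including its endpoints, between which all these functions are $C^1$ and monotone in $v$.

## III. LAST-ITERATE BOUND FOR SEMIALGEBRAIC PROBLEMS

In this section the instance is semialgebraic, so that $V$ is semialgebraic, and $X\subset\mathbb R^d$ is a closed ball.

### A. Two Inequalities for Semialgebraic Families

**Lemma III.1.** Let $\Phi$ be bounded, semialgebraic and $C^1$ on $\mathbb R^d\times(0,t_0)$. There is $\sigma>0$ such that, for $x\in X$ and small $t$,
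$$|\partial_t\Phi(x,t)|\le Ct^{\sigma-1}(1+\|\nabla\Phi(x,t)\|).$$

*Proof.* Choose a semialgebraic maximizer $x(t)\in X$ of $|\partial_t\Phi|/(1+\|\nabla\Phi\|)$. Along this curve,
$$\partial_t\Phi=\tfrac{d}{dt}\Phi(x(t),t)-\langle\nabla\Phi,x'(t)\rangle.$$
Apply Fact II.3(b) to $\Phi(x(t),t)$ and to the coordinates of $x(t)$. ∎

**Lemma III.2.** There are bounded semialgebraic $C^1$ functions $v_1,\dots,v_J$ such that, for $x\in X$ and small $t$,
$$\min_j|V(x,t)-v_j(t)|\le C\|\nabla V(x,t)\|.$$

*Proof.* For $v\in I(t):=V(X,t)$, let $m(t,v)$ be the minimum of $\|\nabla V(x,t)\|$ over $x\in X$ with $V(x,t)=v$. Let $x^*(t,v)$ be a semialgebraic minimizer. Apply Fact II.3(c) to $m$ and the coordinates of $x^*$.

Between consecutive $v_j(t)$, differentiating $V(x^*(t,v),t)=v$ gives $1\le m\|\partial_vx^*\|$. Integrate from $v$ to the endpoint $v_j(t)$ toward which $m$ is nonincreasing. Since the coordinates of $x^*$ are monotone, we obtain $|v-v_j(t)|\le d\operatorname{diam}(X)\,m(t,v)$. ∎

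### B. Convergence Analysis

**Theorem III.3** (Last-iterate bound). Consider a semialgebraic instance under Assumption II.2, and the schedule (3) with rational $\alpha\ge1$. If $(x_k)$ is bounded, then
$$\sum_k k\mu_k^2\|\nabla F_k(x_k)\|^2<\infty.$$
In particular $\|\nabla F_k(x_k)\|=o(k^{1/\alpha-1/2})$, which tends to zero if $\alpha\ge2$.

*Proof.* Let $X$ contain the iterates, and consider only large $k$. Put $\theta(s):=s/(1+|s|)$, so that $\theta'(s)=(1+|s|)^{-2}$. Fix one of the functions $v_j$ and define
$$G:=\frac{V-v_j}{t^{\alpha-1}},\qquad \Phi:=\theta\circ G,\qquad G_k:=G(x_k,\mu_k),\qquad N_k:=\frac{\|\nabla F_k(x_k)\|}{\mu_k^{\alpha-1}}.$$
Since $\mu_k^\alpha=\mu_1^\alpha/k$, both $G_k$ and $N_k$ are $o(k)$. We must prove that $\sum N_k^2/k<\infty$.

By (2) and $\gamma_k\ge\mu_k/C$, there is $b\in(0,1]$ with $G(x_{k+1},\mu_k)\le G_k-bN_k^2/k$. Also, $\theta'(s)\ge\theta'(G_k)/4$ whenever $|s-G_k|\le1+|G_k|$. Therefore
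$$A_k:=\Phi(x_k,\mu_k)-\Phi(x_{k+1},\mu_k)\ge\frac{\theta'(G_k)}4\min\Big\{\frac{bN_k^2}{k},\,1+|G_k|\Big\}.\tag{7}$$

Next we estimate $B_k:=\Phi(x_k,\mu_k)-\Phi(x_k,\mu_{k-1})$. We have $\mu_{k-1}-\mu_k\le C\mu_k/k$ and $|\partial_tG|\le Ct^{-\alpha}$. Together with (6), this gives
$$|G(x_k,t)-G_k|\le C\mu_k,\qquad \|\nabla G(x_k,t)\|\le N_k+C\mu_k$$
for $t\in[\mu_k,\mu_{k-1}]$. Lemma III.1 then yields
$$|B_k|\le C\mu_k^\sigma\,\frac{1+\theta'(G_k)N_k}{k}.$$
Distinguishing $N_k\le1$ from $1<N_k\le k$, we see from (7) that $\theta'(G_k)N_k/k\le1/k+4A_k/b$. Hence, for large $k$,
$$|B_k|\le C\mu_k^\sigma/k+A_k/2.$$
The sum of $B_k-A_k$ telescopes, and $\Phi$ is bounded. Thus $\sum A_k$ and $\sum|B_k|$ are finite, and $G_k$ has a limit in $[-\infty,\infty]$.

Suppose that this limit is infinite for every $j$. For each large $k$, Lemma III.2 provides a $j$ for which $N_k\ge(1+|G_k|)/C$. For this $j$, (7) and $G_k=o(k)$ give $A_k\ge1/(Ck)$. This contradicts the convergence of the $J$ series $\sum A_k$.

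Hence $G_k$ is bounded for some $j$. For that $j$, (7) gives $\sum\min\{N_k^2/k,1\}<\infty$, which proves the claim. ∎

## IV. CONSTRUCTION OF WORST-CASE INSTANCES

### A. Realization of Prescribed Surrogate Functions

We first show that the surrogates can be designed directly. Put $R:=\max\{4,2\mu_1\}$ and $\Omega_r:=\{(x,t):\|x\|<r,\ 0<t<r\}$.

**Definition IV.1** (Admissible function). A semialgebraic $C^2$ function $U$ on $\Omega_{3R}$ is *admissible* if, for some $N$,
$$\|\mathrm DU\|\le N,\qquad -NI\preceq \mathrm D^2U\preceq(N/t)I.$$

**Lemma IV.2.** If $U_1,U_2$ are admissible, there are $\varepsilon>0$ and convex, Lipschitz, semialgebraic $f,g:\mathbb R^{d+1}\to\mathbb R$ such that
$${}^tf(x,0)-{}^tg(x,0)=\varepsilon(U_1-U_2)(x,t)\quad\text{on }\Omega_R.$$

*Proof.* Adding a multiple of $\|x\|^2+t^2$ to both functions, we may assume that they are convex. For small $\varepsilon$, set $u:=\varepsilon U_1-t/2$ and
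$$P:=\Big(\nabla u,\,-\sqrt{-2\partial_tu-\|\nabla u\|^2}\Big),\qquad T(x,t):=(x,0)-tP(x,t).$$
Then $\|P\|^2=-2\partial_tu$. The vector $P+(0,1)$ is a smooth function of $\varepsilon\mathrm DU_1$ that vanishes at zero. With $H:=\mathrm D^2U_1$, it follows that
$$\|T-\mathrm{Id}\|\le C\varepsilon t,\qquad \|\mathrm DT-I\|\le C\varepsilon,\qquad \|\mathrm DP[\delta]\|\le C\varepsilon\|H\delta\|.$$
So $T$ is a diffeomorphism from the convex set $\Omega_{3R}$ onto its image, and $T(\Omega_R)\subset\Omega_{2R}$. The image contains $\Omega_{2R}$: for $\zeta=(x,t)\in\Omega_{2R}$, the map $\zeta'\mapsto\zeta+\zeta'-T(\zeta')$ is a contraction of the closed ball of radius $t/2$ about $\zeta$.

Define $f_0:=(u-t\|P\|^2/2)\circ T^{-1}$ on $\Omega_{2R}$. The identity
$$d(u-t\|P\|^2/2)=\langle\nabla u,dx\rangle-\|P\|^2dt-t\langle P,dP\rangle=\langle P,dT\rangle$$
shows that $\nabla f_0\circ T=P$. Since $t\|H\delta\|^2\le N\langle H\delta,\delta\rangle$, we also have, for small $\varepsilon$,
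$$\langle \mathrm DP[\delta],\mathrm DT[\delta]\rangle=\varepsilon\langle H\delta,\delta\rangle-t\|\mathrm DP[\delta]\|^2\ge0.$$
Thus $f_0$ is convex. The supremum $f$ of its tangent affine functions is a convex, Lipschitz, semialgebraic extension.

On $\Omega_R$ we have $T+t\nabla f(T)=(x,0)$. Therefore
$$\operatorname{prox}_{tf}(x,0)=T(x,t),\qquad {}^tf(x,0)=u(x,t).\tag{8}$$
Construct $g$ from $U_2$ with the same $\varepsilon$. ∎

Complete $f,g$ to an instance by setting
$$\mathfrak S(x):=(x/\sqrt\varepsilon,0),\qquad h(x):=\tfrac12(\|x\|-R\sqrt\varepsilon)_+^2.\tag{9}$$
The cost is coercive, and Assumption II.2 holds. In the variable $x/\sqrt\varepsilon$, the rules (1) and (2) become the same rules for $(U_1-U_2)(\cdot,\mu_k)$, as long as all trial points have norm less than $R$. The two gradients differ by the constant factor $\sqrt\varepsilon$. It therefore suffices to work with a difference of admissible functions.

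### B. Design of the Surrogate Function

Assume (3) and (5). Fix a rational $p$ with
$$1\le p\le\alpha,\qquad p>\alpha-1.\tag{10}$$
Choose an even integer $m\ge4$ such that $\sigma:=1/m$ satisfies $1+p-2\sigma>\alpha$. Then
$$\sum_k\mu_k^{1+p-2\sigma}<\infty.\tag{11}$$
Let $M:=\max\{1,12/\gamma_{\rm init}\}$ and $L:=\max\{1,16M/\mu_1^p\}$. We use the profiles
$$\chi(s):=(1-s^2)_+^3,\qquad \omega(s):=(1-s^2)_+^2,\qquad \vartheta(s):=\int_{-\infty}^s\chi(s'+1)\,ds'\in[0,1].$$
Note that $\chi'(s)=-6s\omega(s)$, that $\chi\le\omega$, and that $\vartheta'$ is supported on $[-2,0]$.

Write $x=(z,w)$ with $z=(\xi,y)$, and put
$$\ell:=t^{(p+1)/2},\qquad u:=y/t^\sigma,\qquad a:=\xi/\ell.$$
For a small $\kappa\in(0,1]$, the surrogate will be $U:=W+E$, where
$$W:=Lt^p\Big[\frac{(\xi-1)^2+y^2}{2}-4(4-\xi)\chi(u)\Big]+\kappa t^p\chi(u)(\vartheta(a)-1),$$
$$E:=\Delta-D,\qquad D:=(t^4+\xi_+^4+y^{4m})^{1/4},\qquad \Delta:=(D^2+Mw^2)^{1/2}.$$

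The intended motion is as follows. The function $W$ has a trench $|y|<t^\sigma$. Outside it, $z$ is attracted to $(1,0)$. Inside it, $\xi$ decreases and passes over a cliff whose slope is of order $t^{(p-1)/2}$. The term $E$ makes $w$ oscillate, which keeps the stepsize comparable to $D$. Beyond the cliff the steps are so short that the narrowing trench leaves the iterate behind, and the motion starts again.

**Lemma IV.3.** The function $U$ is a difference of admissible functions.

*Proof.* The functions $D$ and $\Delta$ are convex and $C^2$, with bounded first derivatives and second derivatives $O(1/t)$. Hence they are admissible.

In $W$, the amplitude is $t^p=\ell^2/t$, each differentiation costs at most a factor $C/\ell$, and $\ell\le Ct$. Thus $\|\mathrm DW\|\le C$ and $\|\mathrm D^2W\|\le C/t$. It remains to find an admissible $Q$ such that $\mathrm D^2(W+Q)$ is bounded below.

Let $\delta=(\delta_\xi,\delta_y,\delta_t)$. The function $Q_1:=(t^2+\xi^2)^{1/2}$ is convex and admissible, and
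$$\mathrm D^2Q_1[\delta,\delta]\ge\frac{(\delta_\xi-\xi\delta_t/t)^2}{Ct}\qquad\text{if }|a|\le2.\tag{12}$$

*Case $p>1$.* Differentiation gives
$$\mathrm D^2W[\delta,\delta]\ge-C\big(\|\delta\|^2+t^{p-2}\delta_t^2+\mathbf 1_{|a|\le2}\,\delta_\xi^2/t\big).$$
For $|a|\le2$ we have $\xi^2/t^3\le4t^{p-2}$. By (12), a large multiple of $Q_1+t^p$ serves as $Q$.

*Case $p=1$.* Let dots denote derivatives along a line with direction $\delta$. Since $ta=\xi$ is affine, any $C^2$ function $\phi(a,u)$ satisfies
$$\mathrm D^2(t\phi)[\delta,\delta]=t\,\mathrm D^2\phi[(\dot a,\dot u),(\dot a,\dot u)]+(1-\sigma)\,\partial_u\phi\,\big(2t^{-\sigma}\delta_y\delta_t-\sigma u\delta_t^2/t\big),$$
where $\dot a=(\delta_\xi-a\delta_t)/t$ and $\dot u=t^{-\sigma}\delta_y-\sigma u\delta_t/t$. Apply this to $\phi=\chi(u)$ and $\phi=\chi(u)(\vartheta(a)-1)$. Both satisfy $|\partial_u\phi|\le C|u|$. The remaining terms of $\mathrm D^2W$ are bounded, so
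$$\mathrm D^2W[\delta,\delta]\ge-C\Big(\|\delta\|^2+\mathbf 1_{|a|\le2}\frac{(\delta_\xi-a\delta_t)^2}{t}+\mathbf 1_{|u|\le1}\frac{u^2\delta_t^2}{t}\Big).$$
Put $v:=u/2$ and $Q_2:=t\chi(v)$. Then
$$t\,\partial_t^2Q_2=-\sigma(1-\sigma)v\chi'(v)+\sigma^2v^2\chi''(v)\ge3\sigma v^2\omega(v),$$
while $|\partial_t\partial_yQ_2|\le Ct^{-\sigma}|v|\omega(v)^{1/2}$ and $|\partial_y^2Q_2|\le C$. By Young's inequality,
$$\mathrm D^2Q_2[\delta,\delta]\ge\sigma v^2\omega(v)\delta_t^2/t-C\delta_y^2.$$
So $Q_2$ is admissible. Since $v^2\omega(v)\ge u^2/8$ for $|u|\le1$, a large multiple of $Q_1+Q_2$ serves as $Q$. ∎

From now on, $C$ and the constants in $O(\cdot)$ are independent of $\kappa$, $k$ and $k_0$. We first choose $\kappa$ small, then choose $k_0$ large, and consider $k\ge k_0$.

Let $Z:=[-\frac18,2]\times(0,1]$. We have
$$\partial_\xi W=Lt^p(\xi-1+4\chi(u))+\kappa t^{(p-1)/2}\chi(u)\vartheta'(a),\tag{13}$$
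$$\partial_yW=Lt^py\big(1+Bt^{-2\sigma}\omega(u)\big),\tag{14}$$
where $B:=24(4-\xi)+6\kappa(1-\vartheta(a))/L$ lies in $[48,105]$ on $Z$.

**Lemma IV.4.**

- (a) For $\|z\|<4$ and $t\le\mu_{k_0}$, we have $\|\nabla W\|\le C\kappa$ and $\|\nabla^2W\|\le C\kappa/D$.
- (b) For $z\in Z$, we have $\nabla W(z,\mu_k)\neq0$ and
$$\|\nabla W(z,\mu_{k+1})-\nabla W(z,\mu_k)\|\le C\kappa\|\nabla W(z,\mu_k)\|.$$

*Proof.* (a) The terms containing $\vartheta'$ or $\vartheta''$ are $O(\kappa)$ in the gradient and $O(\kappa/t)$ in the Hessian. They are supported where $\xi\le0$ and $|u|\le1$, and there $D\le2t$. All other terms are $O(t^{p-2\sigma})$.

(b) If $u\le1/2$, then $\chi(u)\ge27/64$, and (13) gives $\partial_\xi W\ge9t^p/16$. If $u\ge1/2$, use (14). In both cases,
$$\|\nabla W\|\ge t^p(t^\sigma+\omega(u))/4.$$
Differentiating (13) and (14) gives
$$t\|\partial_t\nabla W\|\le Ct^{p-\sigma}+C\kappa\omega(u).$$
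For fixed $z$, the value $\omega(u)$ does not increase as $t$ decreases. Moreover, $\log(\mu_k/\mu_{k+1})\le1/k\le C\mu_k^p$. Integration over $[\mu_{k+1},\mu_k]$ proves the claim, because $p>2\sigma$. ∎

### C. Behavior of the Algorithm

We run (1) and (2) on $U(\cdot,\mu_k)$ from the index $k_0$. A subscript $k$ denotes evaluation at $(x_k,\mu_k)$; in particular, $\chi_k:=\chi(u_k)$ and $\omega_k:=\omega(u_k)$. Define
$$\lambda:=M/\Delta,\qquad q:=|\partial_wU|=\lambda|w|,\qquad \nu:=\|\nabla W\|,\qquad r:=q/\nu.$$
We will use
$$E=\frac{Mw^2}{\Delta+D},\qquad \nabla_zE=-\Big(1-\frac D\Delta\Big)\nabla D,\qquad 0\le1-\frac D\Delta\le\frac{q^2}M.\tag{15}$$
By (5), we can fix $\theta_0\in(1,2\rho(1-c))$. Put $\underline r:=\sqrt{\theta_0-1}$ and $\bar r:=4/(c\underline r)$.

**Lemma IV.5** (Stepsizes). If $z_k\in Z$ and $r_k\in[\underline r,\bar r]$, then all trial points at step $k$ have norm less than $4$, and
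$$D_k/M\le\gamma_k\le CD_k,\qquad r_{k+1}\in[\underline r,\bar r].$$

*Proof.* We omit the subscript $k$. The numbers $q$ and $\nu$ are comparable and are $O(\kappa)$. By (15),
$$\Delta=(1+O(\kappa))D,\qquad |w|\le C\kappa D,\qquad \nabla_zU=\nabla W+O(\kappa\nu).$$
This proves the assertion about trial points.

Consider a trial stepsize $\gamma$ with $s:=\gamma\lambda\ge1$, and mark values at the trial point by a prime. Then $w'=(1-s)w$ and $\lambda w^2=\gamma q^2/s$.

Suppose first that $\gamma q\le\sqrt\kappa D$. Along the trial segment, $D$ and $\Delta$ change by factors $1+O(\sqrt\kappa)$. By (15) and Lemma IV.4(a),
$$E'-E=\gamma q^2\big(s/2-1+O(\sqrt\kappa)s\big),\qquad W'-W=-\gamma\nu^2+O(\kappa)s\gamma q^2.$$
With $s^*:=2(1-c)(1+r^{-2})$, we obtain
$$U'-U+c\gamma\|\nabla U\|^2=\tfrac12\gamma q^2\big[(1+O(\sqrt\kappa))s-s^*\big].\tag{16}$$

Suppose next that $\gamma q>\sqrt\kappa D$. Then $s\ge1/(C\sqrt\kappa)>\max\{2,2s^*\}$. Consequently $|w'|\ge\gamma q/2$ and $\Delta'\le C\gamma q/\sqrt\kappa$, so that $E'\ge\sqrt\kappa\,\gamma q/C$. On the other hand, $E+|W'-W|\le C\kappa\gamma q$. Hence $U'>U$, and the trial is rejected.

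Thus a trial with $s\ge1$ is accepted if $s\le(1-C\sqrt\kappa)s^*$ and rejected if $s\ge(1+C\sqrt\kappa)s^*$. The first trial has $s\ge3$, because $\Delta\le4$. Every later trial follows a rejection, so it has $s\ge\theta_0(1+r^{-2})>1$. The accepted value therefore satisfies
$$\min\{3,\theta_0(1+r^{-2})\}\le s\le(2-c)(1+r^{-2}).\tag{17}$$
This gives the bounds on $\gamma_k=s\Delta/M$.

The accepted step has length at most $C\nu D$. Hence $\lambda_{k+1}/\lambda_k=1+O(\kappa)$, and Lemma IV.4 gives $\nu_{k+1}/\nu_k=1+O(\kappa)$. It follows that $r_{k+1}=(1+O(\kappa))(s-1)r$. By (17),
$$(s-1)r\ge\min\{2r,(\theta_0-1)r+1/r\}\ge2\underline r,$$
$$(s-1)r\le(1-c)r+2/r\le(1-c/2)\bar r.$$
These bounds prove the claim for small $\kappa$. ∎

Choose the initial point so that
$$\xi_{k_0}\in(\tfrac12,1),\qquad y_{k_0}\in(0,1),\qquad r_{k_0}\in(\underline r,\bar r).\tag{18}$$
This is an open condition. It can be met, because $q$ ranges over $[0,\sqrt M)$ as $w$ varies.

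**Lemma IV.6** (Reduced recursion). For all $k\ge k_0$, we have $z_k\in Z$, $r_k\in[\underline r,\bar r]$, and
$$\xi_{k+1}=\xi_k+\tau_k(1-\xi_k-4\chi_k+e_k)-b_k,\qquad y_{k+1}=(1-\tau_k\Lambda_k)y_k.\tag{19}$$
Here $\tau_k:=L\gamma_k\mu_k^p$, and
$$16D_k/k\le LD_k\mu_k^p/M\le\tau_k\le CD_k\mu_k^p,\tag{20}$$
$$\tfrac12+40\mu_k^{-2\sigma}\omega_k\le\Lambda_k\le1+105\mu_k^{-2\sigma}\omega_k.\tag{21}$$
Moreover, $0\le e_k\le1/16$ and $0\le b_k\le C\kappa\ell_k$, with $b_k=0$ unless $-2\ell_k<\xi_k<0$ and $u_k<1$.

*Proof.* Assume inductively that $z_k\in Z$ and $r_k\in[\underline r,\bar r]$. Lemma IV.5 gives (20) and the bound on $r_{k+1}$. The term $b_k$ is $\gamma_k$ times the last term of (13), and $D_k\le2\mu_k$ where it is nonzero.

By (15), $-\partial_\xi E$ is nonnegative and vanishes for $\xi\le0$. For $\xi>0$ it is at most $C\nu^2\le Ct^{2p-2\sigma}=o(t^p)$. This gives $e_k$.

Next, $\nu^2\le Ct^{2p-2\sigma}+C\kappa^2t^{p-1}\chi(u)^2$, and $y^{m-2}\le t^{1-2\sigma}$ when $\chi(u)>0$. Hence
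$$0\le-\partial_yE\le C\nu^2y^{m-1}\le Ct^py\big(t^{p-2\sigma}+\kappa^2t^{-2\sigma}\omega(u)\big).$$
Together with (14), this gives (21).

It remains to check that $z_{k+1}\in Z$. Since $\tau_k\Lambda_k=O(\mu_k^{p-2\sigma})$, we have $0<y_{k+1}\le y_k$. Also, $\xi_{k+1}\le(1-\tau_k)\xi_k+17\tau_k/16\le2$. Every step changes $\xi$ by at most $1/32$. When $\xi_k<-1/32$, a decrease requires $\chi_k>0$; then $D_k\le2\mu_k$, and the decrease is at most $C\mu_k^{1+p}$. By (11), all such decreases total at most $1/16$. Thus $\xi_{k+1}\ge-1/8$. ∎

In particular, (19) gives
$$u_k\le\tfrac12\quad\Longrightarrow\quad\xi_{k+1}\le\xi_k-\tau_k/2.\tag{22}$$

**Lemma IV.7** (Recurrence). If $i\ge k_0$ and $\xi_i\ge1/2$, there are indices $i'>j>i$ with
$$\|\nabla U(x_j,\mu_j)\|\ge\tfrac\kappa6\mu_j^{(p-1)/2},\qquad \xi_{i'}\ge\tfrac12.$$

*Proof.* *Step 1: the iterate enters the trench.* While $\xi_k\ge1/4$, we have $\tau_k\ge4/k$ and $y_{k+1}\le(1-2/k)y_k$. If this lasted forever, then $u_k\to0$, and (22) would force $\xi_k\to-\infty$. So there is a first index $i_1>i$ with $\xi_{i_1}<1/4$.

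Replace $i$ by the last index before $i_1$ with $\xi_i\ge1/2$. Then $0<\xi_k\le1$ for $i\le k\le i_1$, and (19) gives $\sum_{i\le k<i_1}4\tau_k\chi_k\ge1/4$. By (21),
$$y_{i_1}\le(i/i_1)^2\exp(-2\mu_i^{-2\sigma})\le i_1^{-2}.$$
Since $y_k$ decreases and $\sigma\le1/4$, we have $u_k\le1/2$ for $i_1\le k\le K:=i_1^4$.

*Step 2: it passes over the cliff.* On this range, (20) and (22) give
$$\xi_{k+1}\le\xi_k-8\max\{\xi_k,\mu_k\}/k.$$
If $\xi_k$ is still positive at $k=i_1^2$, then $\xi_k\le(i_1/k)^8=k^{-4}<8\mu_k/k$. So $\xi_{i_1^2+1}\le0$ in every case.

Put $\beta:=(1+p)/\alpha-1>0$. Summing (22) over $2i_1^2\le k<3i_1^2$, with $\tau_k\ge\mu_k^{1+p}/M$, gives
$$\xi_K\le-\delta,\qquad\text{where }\delta:=i_1^{-2\beta}/C.\tag{23}$$
Since $\ell_K=O(i_1^{-2\beta-2})$, there is a first $j\in(i_1,K]$ with $\xi_j\le-\ell_j/2$. We have $D_{j-1}\le2\mu_{j-1}+(\xi_{j-1})_+$, so (19) and (20) yield
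$$\xi_j\ge\min\{\xi_{j-1},0\}-C\ell_{j-1}^2-C\kappa\ell_{j-1}\ge-\tfrac32\ell_j.$$
Thus both $\vartheta'(a_j)$ and $\chi_j$ are at least $27/64$. At this point $\partial_\xi E=0$, and the first term of (13) is positive. The gradient bound follows from $(27/64)^2>1/6$.

*Step 3: the trench leaves it behind.* Starting from $K$, and as long as $\xi_k<0$ and $u_k<3$, we have $D_k\le C\mu_k$ and $\tau_k\le C\mu_k^{1+p}$. The total increase of $\xi$ during this period is at most $CK^{-\beta}=Ci_1^{-4\beta}<\delta$. By (23), $\xi$ stays negative.

By (11) and (21), the sum of $\tau_k\Lambda_k$ over this period is finite. If the period never ended, $y_k$ would have a positive limit, forcing $u_k\to\infty$. Hence there is $i_2>K$ with $u_{i_2}\ge3$ and $\xi_{i_2}<0$.

*Step 4: it returns.* While $u_k\ge1$ and $\xi_k<1/2$, (19) and (21) give
$$1-\xi_{k+1}\le(1-\tau_k)(1-\xi_k),\qquad y_{k+1}\ge(1-\tau_k)y_k.$$
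Thus $1-\xi_k\le\frac98\,y_k/y_{i_2}$, up to and including the first index after $i_2$ at which one of the two conditions fails. If $\xi_k<1/2$, this inequality implies $y_k>\frac49y_{i_2}$, and hence $u_k>1$. So the period can end only with $\xi_k\ge1/2$.

During the period, $D_k\ge y_k^m$ is bounded away from zero. If it never ended, (20) would give $\sum\tau_k=\infty$ and $1-\xi_k\to0$, a contradiction. ∎

**Theorem IV.8** (Matching examples). Consider the schedule (3) and backtracking parameters satisfying (5). For every rational $p$ satisfying (10), there is a semialgebraic instance of Problem I.1 with the following properties:

- (a) $d=3$, $n=4$, the functions $f,g,h$ are convex, $\mathfrak S$ is linear, and Assumption II.2 holds.
- (b) For a nonempty open set of initial points, the iterates are bounded and
$$\limsup_{k\to\infty}\ k^{(p-1)/(2\alpha)}\,\|\nabla F_k(x_k)\|>0.$$

*Proof.* Take a semialgebraic $C^2$ cutoff $\psi(t)\in[0,1]$ that equals $1$ for $t\le\mu_{k_0}$ and $0$ for $t\ge\mu_{k_0-1}$. Multiplication by $\psi$ preserves admissibility. By Lemma IV.3, we can realize $\psi U$ through Lemma IV.2 and (9).

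Start from a point satisfying (18) in the rescaled variable. It does not move before step $k_0$. Afterwards, Lemmas IV.5 and IV.6 keep all trial points in the region where the realization is exact. Repeated application of Lemma IV.7 proves (b). ∎

**Remark IV.9** (Interpretation). Let $\alpha$ be rational and assume (5).

- (a) For $\alpha<2$ we may take $p=1$, and for $\alpha\ge2$ we may take $p$ arbitrarily close to $\alpha-1$. With Theorem III.3, the best last-iterate exponent valid for all bounded runs on semialgebraic instances is therefore
$$\max\{0,\ 1/2-1/\alpha\}.$$
On this class, $\liminf$ can be replaced by $\lim$ in (4) if and only if $\alpha\ge2$.
- (b) The proximal points are within $O(\mu_k)$ of $\mathfrak S(x_k)$, so approximate criticality is controlled by $\max\{\mu_k,\|\nabla F_k(x_k)\|\}$. Its worst-case last-iterate exponent is $1/6$ at $\alpha=3$. It is largest at $\alpha=4$, where it equals $1/4$.
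- (c) The functions $f,g$ are built for this purpose and are not among the losses listed in [1]. Formula (8) gives their proximity operators explicitly at every point queried by these runs.

### D. An Example without Semialgebraicity

The last example shows that Theorem III.3 fails for general data, even when the iterates converge. It does not require (5).

**Proposition IV.10.** Let $\mu_k\downarrow0$ with $\sum\mu_k=\infty$, and let the backtracking parameters be arbitrary. There are an instance with $d=n=2$, $f(z)=|z_1|$, $g(z)=|z_2|$ and Lipschitz $\mathfrak S$, and an initial point, such that $(x_k)$ converges and $\|\nabla F_k(x_k)\|\ge2$ infinitely often.

*Proof.* Write $x=(\xi,w)$. We take $h=h(\xi)$ and
$$\mathfrak S(x):=\big(w-\phi(\xi)+H(\xi),\ w-\phi(\xi)-H(\xi)\big).$$
The smoothed DC term has absolute value at most $2|H|$, and it vanishes when $w=\phi(\xi)$.

For $j\ge j_0$, with $j_0$ large, let $I_j:=[-2^{-j},-2^{-j-1}]$ and $d_j:=8^{-j}$. Set $h'=-\varepsilon_j$ on the first quarter of $I_j$, where $0<\varepsilon_j\le d_j$, and $h'=-d_j$ on the third quarter. Interpolate $h'$ linearly in between, and extend it by constants. Then $h'$ is Lipschitz and vanishes on $[0,\infty)$, and $h$ is bounded below.

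Start at $(-2^{-j_0},0)$. Trial steps from $I_j$ will advance $\xi$ by at most $2\gamma_{\rm init}d_j$, which is negligible compared with the length of $I_j$. Choose $\varepsilon_j$ so small that $\mu_k\le d_j^3$ by the time the first quarter has been crossed.

We construct $H$ by adding one bump in each $I_j$. Suppose that the earlier bumps are in place. After passing them, the run has a constant second coordinate $w_j$, and it crosses $I_j$ because $\sum\gamma_k=\infty$. Set $\phi=w_j$ on the third quarter of $I_j$. Near the middle of this quarter, the iterates are spaced by $\gamma_{\rm init}d_j$. Pick one of them, $x_k$, and add to $H$ the bump
$$\mu_k\,\chi\big(2(\xi-\xi_k)/(\gamma_{\rm init}d_j)\big).$$
Earlier iterates lie outside its support, and earlier trial points in its support have $w=w_j$. So the run is unchanged up to $x_k$. Now $\mathfrak S(x_k)=(\mu_k,-\mu_k)$, and therefore $\partial_wF_k(x_k)=2$.

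On the support of the bump, $|H'|\le Cd_j^2$ and $|H''|\le Cd_j$. Hence the $\xi$-derivative of every surrogate lies in $[-2d_j,-d_j/2]$ there. The run leaves the support, and the stepsizes used within it sum to at most $6\gamma_{\rm init}$. Summing (2) over these steps, and using $|F_{i+1}-F_i|\le\mu_i-\mu_{i+1}$, gives
$$\sum_i\gamma_i\|\nabla F_i(x_i)\|^2\le C(d_j^2+\mu_k)\le Cd_j^2.$$
By the Cauchy–Schwarz inequality, $|w_{j+1}-w_j|\le Cd_j$.

We can thus join the constant pieces of $\phi$ with first and second derivatives $O(4^jd_j)=O(2^{-j})$, and extend $\phi$ by constants. This does not affect the run, since $H=0$ there. The resulting $\mathfrak S$ is Lipschitz with Lipschitz derivative, and $x_k\to(0,\lim_jw_j)$. ∎

## V. CONCLUSION

For general data, the $\liminf$ in the convergence theorem of [1] cannot be replaced by a limit. For bounded runs on semialgebraic instances, with rational $\alpha$ and $2\rho(1-c)>1$, it can be replaced exactly when $\alpha\ge2$, and the optimal last-iterate exponent is then $1/2-1/\alpha$. We have not determined the optimal exponent when $2\rho(1-c)\le1$, when $g\equiv0$, or for the phase retrieval model of [1]. Theorem III.3 remains valid in those cases.
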